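# The Limits of Task-specific Value Activation: Optimal Degrees of Polynomial Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized-activated weighting operator of Lyu et al. (2021) replaces the maximum over actions by an average weighted with a non-decreasing activation of the Q value. Their experiments favor polynomial activations tuned to the task. We determine how close such tuning can bring the operator to the max operator when one polynomial must serve all states.

Let $M_\varepsilon$ be the largest sum of an $\varepsilon$-separated set of statewise maxima. For non-negative concave critics on $d$-dimensional actions that satisfy a non-flatness condition, the least degree giving accuracy $\varepsilon$ is $\Theta(d\sqrt{M_\varepsilon/\varepsilon})$, with absolute constants. A volume condition can replace concavity. For value iteration with concave critics and optimal values of at least $66\varepsilon$, the worst-case degree is larger by a factor $\Theta(1/(1-\gamma))$.

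For finitely many states with distinct positive maxima and power-law volume profiles, we find the exact asymptotic trade-off among their errors. All results concern the operator with exact integrals.

**Highlights**

- A growth inequality for monotone polynomials gives lower bounds for every polynomial activation, however it is tuned.
- The rational functions that prove the lower bounds also produce matching activations.
- For concave, non-flat critics, the simple activations $\alpha x^k+b$ have optimal order exactly when the closure of the set of statewise maxima has positive length.

## 1. Introduction

Actor-critic methods depend on the target used to train the critic. Maximizing a noisy critic tends to overestimate, while the clipped double critic of TD3 (Fujimoto et al., 2018) can underestimate. Softmax targets offer a compromise (Pan et al., 2020).

Lyu et al. (2021) enlarge this family by allowing any non-decreasing activation $g$ in place of the exponential. They give upper bounds on the distance to the max operator and on the error of value iteration. They also report that the best activation depends on the task, and that it has the form $\alpha x^k+b$ in seven of their eight tasks. Their bounds do not say how much better a carefully designed polynomial could be.

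In this paper we answer that question for the distance to the max operator. At a single state, a tuned polynomial of degree $k$ can reach distance of order $k^{-2}$, whereas $\alpha x^k+b$ gives $k^{-1}$. It does so by rising steeply at the maximal Q value. In a Markov decision process (MDP), however, it must rise steeply at the maximum of every state. We show that monotonicity forces the states to share a budget of size $k^2$.

Our contributions are the following.

- **The operator.** We determine the least degree up to an absolute constant, for any bounded family of non-negative critics satisfying Conditions 1 and 2 below (Theorem 1).
- **Value iteration.** Under Condition 1, we construct an activation whose iteration approaches the $\varepsilon$-neighborhood of $V^*$ geometrically. Its degree has optimal order in the worst case, for every compact set of optimal values in $[66\varepsilon,\infty)$ (Theorem 2).
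- **Exact constants.** Suppose there are finitely many distinct maxima $v_s>0$, with power-law volume profiles. Then gaps $(\delta_s+o(1))/k^2$ are simultaneously attainable if and only if $\sum_s\kappa_sv_s/\delta_s\le1$, where $\kappa_s$ is given by a Bessel zero (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the degree bounds, Section 5 the exact trade-off, and Section 6 the comparison with simple activations. Section 7 concludes. The two longer proofs are in Appendix A.

## 2. Related Work

Asadi and Littman (2017) study the fixed points of the softmax backup. Song et al. (2019) and Pan et al. (2020) bound its distance to the max operator for finite and continuous action sets. Lyu et al. (2021) treat general activations by comparing them with an exponential.

The closest mathematical work is in polynomial optimization. The push-forward hierarchy of Lasserre (2019) optimizes the same weighted average for a *single* function, over polynomials that are sums of squares rather than monotone. Slot and Laurent (2021) prove the rate $O(k^{-2}\log^2k)$ for polynomial objectives under a mild geometric condition. They and de Klerk and Laurent (2020) give examples with error $\Omega(k^{-2})$. Zhao (2026, Section 18.4) gives a compact domain on which the logarithm is needed. The quadratic speed-up at one state is therefore a known phenomenon. To our knowledge, the problem of one monotone polynomial shared by many functions is new, as are the bounds we obtain for it.

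Several of our tools are classical.

- Rational functions with prescribed level sets go back to Boole (1857). For their use in weak-type inequalities, and for such inequalities on logarithmic derivatives, see Loomis (1946) and Macintyre and Fuchs (1940).
- Discretizing a logarithmic potential is a standard way to build fast decreasing polynomials (Saff and Totik, 1997).
- Inequality (6) below extends a bound of Kalai and Vempala (2006) for exponential weights.
- The one-state extremal function in Appendix A.2 is the Bessel function with one zero removed that appears in Logan-type problems (Gorbachev et al., 2020).

## 3. Preliminaries

The action set $\mathcal A\subset\mathbb R^d$ is compact and convex, with volume $|\mathcal A|>0$. A *critic* at a given state is an upper semicontinuous function $Q:\mathcal A\to[0,\infty)$. As Lyu et al. suggest, values have been translated to be non-negative. Write

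$$v(Q)=\max_aQ(a),\qquad F_Q(u)=|\{a:Q(a)\ge v(Q)-u\}|.$$

Let $\mathcal G_k$ be the set of real polynomials of degree at most $k$ that are positive and non-decreasing on $(0,\infty)$. The operator and its *gap* are

$$GA_g(Q)=\frac{\int_{\mathcal A}g(Q)\,Q\,da}{\int_{\mathcal A}g(Q)\,da},\qquad \Delta_g(Q)=v(Q)-GA_g(Q)\ge0 .$$

If $Q=0$ almost everywhere, we set $GA_g(Q)=0$. In the GD3 algorithm of Lyu et al., $Q$ is the minimum of the two target critics.

Consider an MDP with bounded non-negative rewards, discount $\gamma\in[0,1)$ and optimal value function $V^*$. Activated value iteration is

$$Q_V(s,a)=r(s,a)+\gamma\,\mathbb E[V(s')\mid s,a],\qquad V_{t+1}(s)=GA_g\big(Q_{V_t}(s,\cdot)\big).$$

We assume the measurability needed for this iteration and for the Bellman equation.

A set is *$\varepsilon$-separated* if its points are at least $\varepsilon$ apart. We write $x_\pm=\max(\pm x,0)$, and complex square roots are principal.

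## 4. Polynomial-activated Weighting Operator

### 4.1 How fast can an activation grow?

**Definition 1.** For a bounded non-empty set $E\subset[0,\infty)$, put $H=\sup E$ and

$$M_\varepsilon(E)=\sup\Big\{\sum_{v\in N}v:\ N\subset E\text{ is }\varepsilon\text{-separated}\Big\}.$$

Thus $H\le M_\varepsilon(E)\le H(1+H/\varepsilon)$. Both our lower bounds and our constructions come from the following representation.

**Lemma 1.** Let $b_1,\dots,b_n$ be distinct non-zero reals, let $m_i>0$, and put

$$W(z)=z\sum_i\frac{m_i}{z-b_i},\qquad m=\sum_im_i,\qquad d\rho(t)=\frac{\sqrt{W_-(t)}}{\pi|t|}\,dt .$$

Then $\rho$ has compact support and mass $\sqrt m$. For non-real $z$,

$$\frac{\sqrt{W(z)}}{z}=\int\frac{d\rho(t)}{z-t}.\tag{1}$$

*Proof.* If $\operatorname{Im}z>0$, the sum $\sum_i m_i/(z-b_i)$ has an argument $\vartheta\in(-\pi,0)$. Hence $W(z)\notin(-\infty,0]$. The function $\sqrt W/z$ is therefore holomorphic, with argument $(\vartheta-\arg z)/2\in(-\pi,0)$. It is asymptotic to $\sqrt m/z$ at infinity.

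By the Nevanlinna representation, it is the Cauchy transform of a positive measure of mass $\sqrt m$. It extends continuously to the real axis, apart from finitely many singularities of at most inverse square-root order. So the measure has no singular part, and Stieltjes inversion gives the stated density. The support is compact because $W\to m>0$ at infinity. ∎

**Lemma 2 (Growth inequality).** Let $g\in\mathcal G_k$.

(a) If all $b_i$ in Lemma 1 are positive, then

$$\int_0^\infty\sqrt{W_-(x)}\,\frac{g'(x)}{g(x)}\,dx\le\pi k\sqrt m .$$

(b) If $B\subset(0,\infty)$ is a finite union of compact intervals, then

$$\int_Bx\,\frac{g'(x)}{g(x)}\,dx\le\pi k\Big(2\int_Bx\,dx\Big)^{1/2}.$$

*Proof.* (a) Here $\rho$ is supported in $[0,\infty)$. We claim that

$$\operatorname{Re}\int_0^\infty\frac{\sqrt{W_-(t)}}{t-z}\,dt=\pi\operatorname{Re}\int\frac{t\,d\rho(t)}{t-z}\le\pi\sqrt m\qquad\text{for }z\notin(0,\infty).\tag{2}$$

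For non-real $z$, (1) shows that the middle term equals $\pi(\sqrt m-\operatorname{Re}\sqrt{W(z)})$. For $z\le0$, use $t/(t-z)\le1$. This proves (2).

Now $g'(x)/g(x)=\sum_j\operatorname{Re}\frac1{x-z_j}$, where the at most $k$ zeros $z_j$ of $g$ lie outside $(0,\infty)$. Summing (2) over them proves (a).

(b) Write $B$ as a disjoint union of intervals $[a_i,b_i]$, discarding single points. Set

$$W(t)=t\Big(\prod_i\frac{t-a_i^2}{t-b_i^2}-1\Big).$$

The zeros and poles of the product interlace, so its residues are positive. Thus $W$ has the form in Lemma 1, with poles $b_i^2$ and $m=\sum_i(b_i^2-a_i^2)=2\int_Bx\,dx$. The product is negative on each $(a_i^2,b_i^2)$. Hence $\phi(x)=\sqrt{W_-(x^2)}$ is at least $x$ in the interior of $B$.

Let $z$ be a zero of $g$ and let $x>0$. If $\operatorname{Re}z>0$, then $z^2\notin(0,\infty)$ and

$$\operatorname{Re}\frac1{x-z}\le\operatorname{Re}\Big(\frac1{x-z}+\frac1{x+z}\Big)=\operatorname{Re}\frac{2x}{x^2-z^2}.$$

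If $\operatorname{Re}z\le0$, then $\operatorname{Re}\frac1{x-z}\le 2x/x^2$. Substitute $t=x^2$ and apply (2), at $z^2$ in the first case and at $0$ in the second. In both cases

$$\int_0^\infty\phi(x)\operatorname{Re}\frac1{x-z}\,dx\le\pi\sqrt m .$$

Sum over the zeros, and use $g'/g\ge0$ to restrict the integral to $B$. ∎

**Remark 1.** Monotonicity is essential in (b). For $g(x)=(x-1)^2+c$ and $B=[1,2]$, the left side tends to infinity as $c\downarrow0$.

The next lemma is the constructive counterpart. In it and in Lemma 4, $g$ is read as $0$ at negative arguments.

**Lemma 3 (Task-specific activation).** There is an absolute constant $C$ with the following property. Let $E$ be as in Definition 1, let $0<\varepsilon\le H$ and $0<\eta\le1$, and put

$$\ell(x)=\eta\,\big(\varepsilon+\operatorname{dist}(x,E)\big).$$

Then some $g\in\mathcal G_k$ with $k\le C\eta^{-1}\sqrt{M_\varepsilon(E)/\varepsilon}$ satisfies

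$$g(x-\ell(x))\le g(x)/4\tag{3}$$

for all $x\in[0,2H]$.

*Proof.* See Appendix A.1. ∎

### 4.2 Theoretical Analysis

Let $L$ be a positive integer. The upper bounds need near-optimal actions to be plentiful enough. The lower bounds need the critic not to be flat, since a constant critic has zero gap for every activation.

**Condition 1** (with parameters $L,\delta$). Either $Q$ is concave and $d\le L$, or $F_Q(\delta)\ge4^{-L}|\mathcal A|$.

**Condition 2** (with parameters $L,\varepsilon$). We have $v(Q)\ge32\varepsilon$ and

$$F_Q(16\varepsilon)-F_Q(2\varepsilon)\ge2^LF_Q(\varepsilon)>0 .$$

For example, let $Q$ be concave with $v(Q)\ge32\varepsilon$, and suppose $F_Q(u)=cu^{d/2}$ for $u\le16\varepsilon$. This is the profile of an interior quadratic peak. Both conditions then hold with $L=d$, because $4^d-2^{d/2}\ge2^d$.

**Lemma 4.** Let $Q$ satisfy Condition 1 with parameters $L,\delta$, and write $v=v(Q)$. Let $\ell:\mathbb R\to(0,\infty)$ be bounded away from zero and $\eta$-Lipschitz, with $\eta\le1/(9L)$. If $g\in\mathcal G_k$ satisfies (3) on $[0,v]$, then

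$$\Delta_g(Q)\le2\delta+9L\,\ell(v).\tag{4}$$

*Proof.* Given $x_0\in[0,v]$, define $x_{i+1}=x_i-\ell(x_i)$. Then $x_i\to-\infty$, and

$$g(x_i)\le4^{-i}g(x_0),\qquad\ell(x_i)\le(1+\eta)^i\ell(x_0).\tag{5}$$

*The concave case.* Assume $v>0$ and put $\bar g(x)=\int_0^xg$. By (5),

$$\bar g(x_0)\le\sum_ig(x_i)\ell(x_i)\le2g(x_0)\ell(x_0).$$

Place a maximizer of $Q$ at the origin. For $0<\lambda\le1$, concavity gives

$$\int_{\mathcal A}\bar g(Q)\ge\int_{\lambda\mathcal A}\bar g(Q)\ge\lambda^d\int_{\mathcal A}\bar g\big(Q+(1-\lambda)(v-Q)\big).$$

Equality holds at $\lambda=1$, so differentiating there yields

$$\int_{\mathcal A}(v-Q)\,g(Q)\le d\int_{\mathcal A}\bar g(Q).\tag{6}$$

Since $\ell(Q)\le\ell(v)+\eta(v-Q)$, we obtain $\Delta_g\le2d(\ell(v)+\eta\Delta_g)$. Hence $\Delta_g\le4d\,\ell(v)$.

*The volume case.* Assume $v>\delta$, since otherwise (4) is trivial. Take $x_0=v-\delta$ and $\ell_0=\ell(x_0)$. Then

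$$\int_{\mathcal A}g(Q)\ge4^{-L}|\mathcal A|\,g(x_0).$$

Where $Q>x_L$, we have $x_0-Q\le3L\ell_0$. Where $x_{i+1}<Q\le x_i$ with $i\ge L$, (5) gives

$$(x_0-Q)g(Q)\le(i+1)\Big(\frac{1+\eta}4\Big)^i\ell_0\,g(x_0)\le3(L+1)4^{-L}\ell_0\,g(x_0).$$

Therefore $\Delta_g\le\delta+3(2L+1)\ell_0\le\delta+9L\ell_0$. Finally, $\ell_0\le\ell(v)+\eta\delta$. ∎

**Theorem 1 (Optimal degree).** Let $\mathcal Q$ be a non-empty family of critics whose set of maxima $E=\{v(Q):Q\in\mathcal Q\}$ is bounded. Let $0<\varepsilon\le H$.

(a) Suppose every $Q\in\mathcal Q$ satisfies Condition 1 with parameters $L,\varepsilon/4$. Then $\sup_{\mathcal Q}\Delta_g\le\varepsilon$ for some $g\in\mathcal G_k$ with

$$k\le CL\sqrt{M_\varepsilon(E)/\varepsilon},$$

where $C$ is an absolute constant.

(b) Suppose every $Q\in\mathcal Q$ satisfies Condition 2 with parameters $L,\varepsilon$. If $g\in\mathcal G_k$ and $\sup_{\mathcal Q}\Delta_g\le\varepsilon$, then

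$$k\ge\frac L{250}\sqrt{M_\varepsilon(E)/\varepsilon}.$$

*Proof.* (a) Apply Lemma 3 with $\eta=1/(18L)$. Since $\ell=\eta\varepsilon$ on $E$, (4) gives $\Delta_g\le\varepsilon$.

(b) Let $Q\in\mathcal Q$ have maximum $v$. Then

$$0\ge\int_{\mathcal A}(v-Q-\varepsilon)g(Q)\ge\varepsilon\,g(v-16\varepsilon)\big(F_Q(16\varepsilon)-F_Q(2\varepsilon)\big)-\varepsilon\,g(v)F_Q(\varepsilon).$$

By Condition 2,

$$\int_{v-16\varepsilon}^v\frac{g'}g\ge L\ln2.\tag{7}$$

Let $N\subset E$ be non-empty and $\varepsilon$-separated. Sort it and split the indices modulo 17. Some class $N'$ has sum $M'\ge\frac1{17}\sum_{v\in N}v$. The intervals $[v-16\varepsilon,v]$ with $v\in N'$ are disjoint, and $x\ge v/2$ on each. Lemma 2(b), applied to their union, gives

$$\tfrac12M'L\ln2\le\pi k\sqrt{32\varepsilon M'}.$$

Since $2\pi\sqrt{32\cdot17}/\ln2<250$, taking the supremum over $N$ finishes the proof. ∎

**Remark 2.** The activation in (a) depends only on $E$, $L$ and $\varepsilon$. The bound in (b) applies even to activations chosen with full knowledge of every critic.

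During value iteration the maxima move, so accuracy on $E$ alone is not enough. This is why Lemma 3 controls the activation at all distances from $E$.

**Theorem 2 (Value iteration).**

(a) Let $E$ be the set of values of $V^*$, and let $0<\varepsilon\le H$. Suppose that $Q_V(s,\cdot)$ is a critic satisfying Condition 1 with parameters $L,(1-\gamma)\varepsilon/8$, for every state $s$ and every $V$ with values in $[0,2H]$. Then there is $g\in\mathcal G_k$ with

$$k\le\frac{CL}{1-\gamma}\sqrt{M_\varepsilon(E)/\varepsilon}$$

such that, for every $V_0$ with values in $[0,H]$,

$$\|V_t-V^*\|_\infty\le\Big(\frac{1+\gamma}2\Big)^t\|V_0-V^*\|_\infty+\varepsilon .$$

Here $C$ is an absolute constant.

(b) Let $d\ge1$, $\gamma\in[0,1)$ and $\varepsilon>0$, and let $E\subset[66\varepsilon,\infty)$ be compact and non-empty. There is an MDP with $d$-dimensional actions and set of optimal values $E$, in which every $Q_V(s,\cdot)$ is concave, with the following property. If $g\in\mathcal G_k$, $V_0=0$ and $\|V_T-V^*\|_\infty\le\varepsilon$ for some $T$, then

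$$k\ge\frac d{2000(1-\gamma)}\sqrt{M_\varepsilon(E)/\varepsilon}.$$

*Proof.* (a) Apply Lemma 3 with $\eta=(1-\gamma)/(36L)$. By induction, $0\le V_t\le V^*+H$ and $0\le Q_{V_t}\le2H$.

Put $e_t=\|V_t-V^*\|_\infty$. The maximum of $Q_{V_t}(s,\cdot)$ is within $\gamma e_t$ of $V^*(s)\in E$. By (4),

$$e_{t+1}\le\gamma e_t+\frac{1-\gamma}4\varepsilon+\frac{1-\gamma}4(\varepsilon+e_t)\le\frac{1+\gamma}2e_t+\frac{1-\gamma}2\varepsilon .$$

Iterating gives the claim.

(b) Take $E$ as the state space and make every state absorbing. Let $\mathcal A=[-1,1]^d$ and

$$r(v,a)=(1-\gamma)\,v\,(1-\|a\|_\infty^2).$$

Then $V^*(v)=v$. Every critic at state $v$ is concave, and its profile $F(u)$ is proportional to $u^{d/2}$ for $u\le(1-\gamma)v$.

Fix a state $v$, and now write $e_t=v-V_t(v)$. The critic at step $t$ has maximum $v-\gamma e_t$ and gap $e_{t+1}-\gamma e_t$. Put $\varepsilon'=2(1-\gamma)\varepsilon$.

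For each $y\in[\varepsilon,2\varepsilon]$ we have $e_T\le y<e_0$, so there is a step $t$ with $e_{t+1}\le y<e_t$. At this step $\gamma y\le\gamma e_t\le y$. Thus the critic has gap at most $(1-\gamma)y\le\varepsilon'$, and its maximum lies in

$$[v-y,\ v-y+\varepsilon']\cap[v-2\varepsilon,\ v].$$

This critic satisfies Condition 2 with parameters $d,\varepsilon'$, because $16\varepsilon'\le(1-\gamma)v$ and $v-2\varepsilon\ge32\varepsilon'$.

Take $y=\varepsilon+2i\varepsilon'$ for the integers $0\le i\le1/(4(1-\gamma))$. This gives at least $1/(4(1-\gamma))$ such critics at state $v$. Their maxima are $\varepsilon'$-separated and at least $v/2$.

Every $\varepsilon$-separated subset of $E$ contains a $4\varepsilon$-separated subset carrying at least a quarter of its sum. The maxima obtained from different states of that subset are at least $2\varepsilon\ge\varepsilon'$ apart. Hence the set $E'$ of all the maxima obtained satisfies

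$$M_{\varepsilon'}(E')\ge\frac{M_\varepsilon(E)}{32(1-\gamma)}.$$

Apply Theorem 1(b) to these critics with accuracy $\varepsilon'$. ∎

**Remark 3.** The hypothesis of (a) holds with $L=d$ when the reward is continuous and concave in the action and the transition kernel is affine in it. This includes the MDP in (b), so the two parts match in $d$, $\gamma$, $\varepsilon$ and $E$.

## 5. Exact Trade-off among Finitely Many States

The constant $C$ produced by Lemma 3 is large. For a fixed finite family of critics, the asymptotic constants can be found exactly. Let $j_{\nu,1}<j_{\nu,2}<\cdots$ be the positive zeros of the Bessel function $J_\nu$, and put

$$\kappa(\nu)=\frac\nu{\nu+1}\,j_{\nu,1}^2 .$$

**Theorem 3 (States share the squared degree).** Let $Q_1,\dots,Q_S$ be critics with maxima $0<v_1<\dots<v_S$. Suppose that $F_{Q_s}(u)\sim c_su^{\nu_s}$ as $u\downarrow0$, with $c_s,\nu_s>0$. Let $\delta_1,\dots,\delta_S>0$. There are activations $g_k\in\mathcal G_k$ with

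$$\limsup_{k\to\infty}k^2\Delta_{g_k}(Q_s)\le\delta_s\quad\text{for all }s\tag{8}$$

if and only if

$$\sum_{s=1}^S\frac{\kappa(\nu_s)\,v_s}{\delta_s}\le1.\tag{9}$$

Inequality (9) is necessary even if (8) holds only along a subsequence of degrees.

*Proof.* See Appendix A.2. ∎

Taking all $\delta_s$ equal gives the best uniform gap.

**Corollary 1.** Under the assumptions of Theorem 3,

$$\lim_{k\to\infty}k^2\inf_{g\in\mathcal G_k}\max_s\Delta_g(Q_s)=\sum_{s=1}^S\kappa(\nu_s)\,v_s .$$

To leading order, the best gap that all states can have together is therefore the *sum* of the best gaps they could have separately.

**Remark 4.** A $C^2$ critic with a unique, interior, non-degenerate maximizer has $\nu=d/2$. For $d=1$ the limit is $\frac{\pi^2}3\sum_sv_s$, and for $d=2$ it is about $7.34\sum_sv_s$.

## 6. When Are Simple Activations Enough?

For a family $\mathcal Q$, let $k^*(\varepsilon)$ be the least degree of an activation with $\sup_{\mathcal Q}\Delta_g\le\varepsilon$. Let $k^{\rm simple}(\varepsilon)$ be the least such degree among the activations $\alpha x^k+b$ with $\alpha>0$ and $b\ge0$.

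**Corollary 2.** Suppose that $\mathcal Q$ satisfies the hypotheses of both parts of Theorem 1, with one fixed $L$, for all small $\varepsilon$. Then the following hold as $\varepsilon\to0$.

1. $k^{\rm simple}(\varepsilon)=\Theta(LH/\varepsilon)$.
2. The ratio $k^{\rm simple}/k^*$ stays bounded if the closure of $E$ has positive Lebesgue measure. Otherwise it tends to infinity.
3. If $E$ has box dimension $\beta$, then $k^*(\varepsilon)=\varepsilon^{-(1+\beta)/2+o(1)}$.

*Proof.* A simple activation has $g'/g\le k/x$. So (7) forces $L\ln2\le32k\varepsilon/v$ for every $v\in E$. Conversely, if $k\ge25LH/\varepsilon$, then $x^k$ satisfies (3) on $[0,H]$ with the constant $\ell=\varepsilon/(18L)$. Lemma 4 now gives claim 1.

Condition 2 implies $\inf E>0$. Hence $M_\varepsilon(E)$ is comparable to the largest size $P_\varepsilon$ of an $\varepsilon$-separated subset of $E$. Theorem 1 gives claim 3, and it shows that $(k^*/k^{\rm simple})^2$ is comparable to $\varepsilon P_\varepsilon$. This in turn is comparable to the measure of the $\varepsilon$-neighborhood of $E$, which tends to the measure of its closure. ∎

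For example, take $S\ge2$ concave critics with quadratic peaks as in Section 4.2, and with maxima equally spaced across $[H/2,H]$. Theorem 1 gives

$$k^*(\varepsilon)=\Theta\Big(d\,\min\Big\{\sqrt{SH/\varepsilon},\ H/\varepsilon\Big\}\Big).$$

The advantage of tuning disappears, up to constants, once $S$ reaches $H/\varepsilon$.

## 7. Conclusion

Under Conditions 1 and 2, the degree that a polynomial activation needs is determined by $L$, the accuracy and the set of statewise maxima. With finitely many maxima, tuning improves the gap from order $k^{-1}$ to order $k^{-2}$. When the maxima fill an interval, as is natural in continuous control, no polynomial activation saves more than a constant factor in degree over $\alpha x^k+b$.

These results measure approximation of the max operator. With noisy critics a positive gap can be useful, and we make no claim about returns in deep reinforcement learning. Adding critic noise and sampled integrals to the degree bounds is a natural next step.

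## Appendix A. Omitted Proofs

Both constructions use the following form of Koksma's inequality.

**Lemma 5.** Let $\mu,\rho$ be finite compactly supported measures on $\mathbb R$ whose distribution functions differ by at most $D$. For real $x,y$ and $\tau>0$,

$$\Big|\int\ln\frac{|x-t+i\tau|}{|y-t+i\tau|}\,d(\mu-\rho)(t)\Big|\le4D\ln\Big(1+\frac{|x-y|}\tau\Big).$$

*Proof.* The integrand vanishes at $\pm\infty$, and its absolute value is at most $\ln(1+|x-y|/\tau)$. The numerator of its derivative is quadratic in $t$, so it has at most three monotone pieces. Its total variation is thus at most $4\ln(1+|x-y|/\tau)$. Integrate by parts. ∎

### A.1 Proof of Lemma 3

Define the absolute constants

$$K=\int_0^\infty(1+w)^8e^{-w^{1/4}/2}\,dw,\qquad A=\max(4,8K).$$

Put $M=M_\varepsilon(E)$, $\tau=\eta\varepsilon/A$ and $R(x)=1+\operatorname{dist}(x,E)/\varepsilon$. Then $\ell=A\tau R$.

**Step 1: neighborhoods of $E$.** For each integer $j\ge0$ with $2^j\le2H/\varepsilon$, let

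$$r_j=2^{j+1}\varepsilon,\qquad B_j=\{x\ge\tau:\operatorname{dist}(x,E)\le r_j\}.$$

Each $B_j$ is a finite disjoint union of non-degenerate compact intervals.

Take a maximal $r_j$-separated subset $N\subset E$. The intervals $[v-2r_j,v+2r_j]$ with $v\in N$ cover $B_j$, and at most one point of $N$ is below $r_j$. Since $r_j\le4H\le4M$,

$$\int_{B_j}x\,dx\le\sum_{v\in N}4r_j(v+2r_j)\le12r_jM+8r_j^2\le44r_jM.\tag{10}$$

**Step 2: one measure for each neighborhood.** Write $B_j=\bigcup_l[a_l,b_l]$ and set

$$\Pi(z)=\prod_l\frac{z^2-b_l^2}{z^2-a_l^2}.$$

By interlacing, $1-\Pi(z)=\sum_lm_l/(z^2-a_l^2)$, with $m_l>0$ and $\sum_l m_l=2\int_{B_j}x\,dx$. Thus $W=z^2(1-\Pi)$ has the form in Lemma 1, with weight $m_l/2$ at each of $\pm a_l$. By (10), we obtain a measure $\rho_j$ of mass at most $\sqrt{88r_jM}$ such that

$$\int\frac{d\rho_j(t)}{z-t}=\sqrt{1-\Pi(z)}\qquad(\operatorname{Re}z>0,\ \operatorname{Im}z>0).$$

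In this quadrant, $\theta=\arg\Pi(z)\in(0,\pi)$ is the total angle subtended at $z^2$ by the intervals $[a_l^2,b_l^2]$. Since $|1-\Pi|\ge|\Pi|-\cos\theta$,

$$2\big(\operatorname{Re}\sqrt{1-\Pi}\big)^2=|1-\Pi|+1-|\Pi|\cos\theta\ge1-\cos\theta .$$

Hence $\operatorname{Re}\sqrt{1-\Pi}\ge\sin(\theta/2)>0$.

Suppose now that $x\in[\tau,2H]$, and choose $j$ with $2^j\le R(x)<2^{j+1}$. This $j$ is in our range, because $R(x)\le2H/\varepsilon$. Also $[x,x+\tau]\subset B_j$. At $z=x+i\tau$ we therefore have

$$\theta\ge\arg\frac{z-x-\tau}{z-x}+\arg\frac{z+x+\tau}{z+x}\ge\frac\pi4-\arctan\frac12 ,$$

and so $\sin(\theta/2)>1/7$.

**Step 3: the potential.** Put

$$\rho=\frac7\tau\sum_j2^{-3j/4}\rho_j,\qquad U(x)=\int\ln|x-t+i\tau|\,d\rho(t).$$

Since $\sum_j2^{-j/4}$ converges, the mass of $\rho$ is $O(\sqrt{\varepsilon M}/\tau)=O(\eta^{-1}\sqrt{M/\varepsilon})$. By Step 2, $U'\ge0$ on $(0,\infty)$, and $U'\ge R^{-3/4}/\tau$ on $[\tau,2H]$.

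Let $0\le y-w\tau\le y\le2H$ with $w\ge\max(2,R(y))$. On $[y-w\tau,y]$ we have $R\le R(y)+w\le2w$. Therefore

$$U(y)-U(y-w\tau)\ge(w-1)(2w)^{-3/4}\ge w^{1/4}/4 .$$

**Step 4: the polynomial.** For each integer $1\le l\le\rho(\mathbb R)$, choose $t_l$ with $\rho((-\infty,t_l])=l$. Define

$$q(x)=\prod_l\big((x-t_l)^2+\tau^2\big),\qquad g(x)=\int_0^xq .$$

Then $g$ is positive and increasing on $(0,\infty)$. Its degree is at most $2\rho(\mathbb R)+1$, which has the required order because $M\ge\varepsilon$. For $y,w$ as in Step 3, Lemma 5 with $D=1$ gives

$$q(y-w\tau)\le q(y)\,(1+w)^8e^{-w^{1/4}/2}.\tag{11}$$

Fix $x\le2H$ and write $\ell=\ell(x)$. We may assume $x>\ell$, since otherwise (3) is trivial. Let $y\in[x-\ell/2,x]$, so that $R(y)\le2R(x)$. Every point of $[0,x-\ell]$ has the form $y-w\tau$ with

$$w\ge AR(x)/2\ge\max(2,R(y)).$$

Integrating (11) gives $g(x-\ell)\le K\tau\,q(y)$. Consequently

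$$g(x)\ge\int_{x-\ell/2}^xq(y)\,dy\ge\frac\ell{2K\tau}\,g(x-\ell)\ge4\,g(x-\ell).\qquad∎$$

### A.2 Proof of Theorem 3

We use the following quadrature theorem (Frappier and Olivier, 1993; Grozev and Rahman, 1995). For $\nu,\lambda>0$ there are positive weights $w_i$ such that

$$\int_0^\infty\psi(t)\,t^{2\nu+1}dt=\sum_{i\ge1}w_i\,\psi(j_{\nu,i}/\lambda)\tag{12}$$

for every even entire function $\psi$ of exponential type at most $2\lambda$ for which the integral converges absolutely.

#### Necessity

Assume that (8) holds along a subsequence.

**Step 1: local limits.** Put

$$f_{k,s}(\zeta)=\frac{g_k(v_s+\zeta/k^2)}{g_k(v_s)}.$$

Bernstein's growth inequality says that a polynomial $p$ of degree at most $k$ satisfies

$$|p(z)|\le\|p\|_{[-1,1]}\exp\Big(k\operatorname{arccosh}\frac{|z-1|+|z+1|}2\Big)\le\|p\|_{[-1,1]}\,e^{k\sqrt{2|z-1|}}.$$

Since $0\le g_k\le g_k(v_s)$ on $[0,v_s]$, it gives $|f_{k,s}(\zeta)|\le\exp(2\sqrt{|\zeta|/v_s})$.

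Along a further subsequence, each $f_{k,s}$ converges locally uniformly to an entire function $f_s$ with the same bound. The limit is non-negative and non-decreasing on $\mathbb R$, and $f_s(0)=1$.

**Step 2: the shared budget.** Define

$$I_s(T)=\int_0^T\frac{f_s'(\zeta)}{f_s(\zeta)}\,\frac{d\zeta}{\sqrt{T-\zeta}},\qquad\sigma_s=\frac2\pi\sup_{T>0}I_s(T).$$

Fix $T_s>0$ and $m_s>0$ with $\sum_sm_s=1$. Apply Lemma 2(a) with poles $b_s=v_s+T_s/k^2$, and keep only the intervals $[v_s,b_s]$ in the integral. Uniformly for $0\le\zeta<T_s$,

$$-W(v_s+\zeta/k^2)=(1+o(1))\,\frac{k^2m_sv_s}{T_s-\zeta}.$$

Letting $k\to\infty$ gives $\sum_s\sqrt{m_sv_s}\,I_s(T_s)\le\pi$. Take the supremum over the $T_s$ and then over the $m_s$. This yields

$$\sum_sv_s\sigma_s^2\le4.\tag{13}$$

**Step 3: exponential type.** Fix $s$ and drop it from the notation. By Tonelli's theorem, for $X>0$,

$$\ln f(X)=\frac1\pi\int_0^X\frac{I(T)}{\sqrt{X-T}}\,dT\le\sigma\sqrt X .$$

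The even entire function $\Phi(t)=f(-t^2)$ has finite exponential type. It is bounded by $1$ on the real axis and by $e^{\sigma|t|}$ on the imaginary axis. Apply the Phragmén–Lindelöf principle to $\Phi(t)e^{i\sigma t}$ in the two upper quadrants. It gives $|\Phi(t)|\le e^{\sigma|\operatorname{Im}t|}$. Hence

$$\psi(t)=f'(-t^2)=-\frac{\Phi'(t)}{2t}$$

is even, entire, non-negative on $\mathbb R$, and of exponential type at most $\sigma$.

**Step 4: the cost of one state.** Let $\delta'>\delta$. Let $\mu_k$ be the measure on $[0,\infty)$ with distribution function $k^{2\nu}F_Q(u/k^2)/c$, which converges to $u^\nu$. For large $k$, (8) says that

$$\int(u-\delta')f_k(-u)\,d\mu_k(u)\le0 .$$

The integrand is non-negative on the part of the support beyond $\delta'$. We may therefore truncate at any $X>\delta'$, let $k\to\infty$, and then let $X\to\infty$. We obtain

$$\int_0^\infty(u-\delta')f(-u)\,\nu u^{\nu-1}du\le0 .$$

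In particular this integral converges absolutely. So $f(-u)\to0$ as $u\to\infty$, and $\psi\not\equiv0$. Insert $f(-u)=\int_u^\infty f'(-w)\,dw$, exchange the integrals, and put $w=t^2$:

$$\frac\nu{\nu+1}\int_0^\infty t^2\psi(t)\,t^{2\nu+1}dt\le\delta'\int_0^\infty\psi(t)\,t^{2\nu+1}dt<\infty .$$

Apply (12) to $\psi$ and to $t^2\psi$, with any $\lambda>\sigma/2$. All nodes are at least $j_{\nu,1}/\lambda$, so $\kappa(\nu)\le\lambda^2\delta'$. Letting $\lambda\downarrow\sigma/2$ and $\delta'\downarrow\delta$ gives

$$\kappa(\nu_s)/\delta_s\le\sigma_s^2/4 .$$

Together with (13), this proves (9).

#### Sufficiency

Assume (9), and choose $m_s\ge\kappa(\nu_s)v_s/\delta_s$ with $\sum_sm_s=1$. In this part, constants may depend on the critics and on the $m_s$, but not on the degree.

**Step 1: the distribution of zeros.** Let $W$ and $\rho$ be as in Lemma 1, with poles $v_s$ and weights $m_s$. Then $\rho$ is a probability measure supported on bands $[a_s,v_s]$. Here $a_1=0$, and for $s>1$ the point $a_s$ is the zero of $W$ in $(v_{s-1},v_s)$. The formula for the density shows that $\rho(I)\le C\sqrt{|I|}$ for all intervals $I$, and that

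$$\pi\rho([v_s-u,v_s])\sim\omega_s\sqrt u\quad(u\downarrow0),\qquad\omega_s=2\sqrt{m_s/v_s}.\tag{14}$$

Put $U_\tau(x)=\int\ln|x-t+i\tau|\,d\rho(t)$ and $U=U_0$. The bound on $\rho(I)$ gives

$$0\le U_\tau(x)-U(x)=\int_0^\infty\frac{\tau^2\,\rho([x-r,x+r])}{r(r^2+\tau^2)}\,dr\le C\sqrt\tau.\tag{15}$$

Integrate the real part of (1) along $\operatorname{Im}z=\tau$ and let $\tau\downarrow0$. For $0\le x<y$ this gives

$$U(y)-U(x)=\int_x^y\frac{\sqrt{W_+(t)}}t\,dt .$$

Thus $U$ is constant on each band and strictly increasing between bands.

**Step 2: the local shape.** For a large integer $n$, define $t_{s,i}\in[a_s,v_s]$ by

$$\pi n\,\rho([t_{s,i},v_s])=j_{\nu_s,i},$$

for every $i\ge1$ for which this is possible. For a fixed integer $h\ge0$, let $p_{n,h}$ be the monic polynomial whose zeros are the $t_{s,i}$ with $i>h$, over all $s$.

Since $j_{\nu,i}=\pi i+O(1)$, the distribution function of these zeros differs from that of $n\rho$ by $O_h(1)$. In particular $\deg p_{n,h}=n+O_h(1)$.

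By (14), $n^2(v_s-t_{s,i})\to(j_{\nu_s,i}/\omega_s)^2$ for each $i$. The bound on $\rho(I)$ gives $n^2(v_s-t_{s,i})\ge ci^2$ with $c>0$. In the ratio below, the zeros in other bands contribute a factor $(1+O(n^{-2}))^{O(n)}$, which tends to $1$. Hence, locally uniformly for $u\in\mathbb C$,

$$\frac{p_{n,h}(v_s-u/n^2)}{p_{n,h}(v_s)}\to\psi_{s,h}(\omega_s\sqrt u),\qquad\psi_{s,h}(t)=\prod_{i>h}\Big(1-\frac{t^2}{j_{\nu_s,i}^2}\Big).\tag{16}$$

The function $\psi_{s,0}$ is a constant multiple of $t^{-\nu_s}J_{\nu_s}(t)$. So $\psi_{s,h}$ has exponential type $1$ and is $O((1+|t|)^{-\nu_s-1/2-2h})$ on $\mathbb R$.

**Step 3: a global bound.** Let $x=v_s-u/n^2\in[0,v_s]$ and $\tau=n^{-2}$. The zeros are real, so $|p_{n,h}(x)|\le|p_{n,h}(x+i\tau)|$. By (16), $|p_{n,h}(v_s+i\tau)|\le C_h|p_{n,h}(v_s)|$. Lemma 5 and (15) now give

$$\Big|\frac{p_{n,h}(x)}{p_{n,h}(v_s)}\Big|\le C_h(1+u)^{A_h}\,e^{n(U(x)-U(v_s))}\tag{17}$$

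for some constant $A_h$. We claim that, for large $n$,

$$\Big|\frac{p_{n,h}(x)}{p_{n,h}(v_s)}\Big|\le C_h'(1+u)^{A_0-h}\qquad(0\le x\le v_s).\tag{18}$$

Put $y_1=0$, and for $s>1$ fix $y_s\in(v_{s-1},a_s)$. There are three ranges.

- If $0\le x<y_s$, then $U(x)-U(v_s)\le U(y_s)-U(v_s)<0$. Since $u=O(n^2)$, (17) implies (18).
- If $u$ is bounded by a constant, (18) follows from (16).
- Suppose $x\ge y_s$ and $u$ exceeds a large constant depending on $h$. Use (17) for $p_{n,0}$, and divide by the deleted factors $|x-t_{s',i}|/|v_s-t_{s',i}|$ with $i\le h$. Each of the $h$ factors with $s'=s$ is at least a positive constant times $1+u$. The others are bounded away from zero. This gives (18).

**Step 4: the activation.** Fix $h$ with $2h\ge4A_0+\max_s\nu_s+3$. For $0<\theta<1/4$, put

$$n=\Big\lfloor\frac{(1-2\theta)k}2\Big\rfloor,\qquad n'=\Big\lfloor\frac{\theta k}2\Big\rfloor,\qquad q_k=p_{n,1}^2\,p_{n',h}^2,\qquad g_k(x)=\int_0^xq_k .$$

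The degree of $g_k$ is $(1-\theta)k+O(1)$, so $g_k\in\mathcal G_k$ for large $k$. By (18),

$$\frac{q_k(v_s-u/k^2)}{q_k(v_s)}\le C_\theta(1+u)^{-\nu_s-3}\qquad(0\le u\le k^2v_s).\tag{19}$$

Fix $s$ and drop it from the notation. By Tonelli's theorem,

$$\Delta_{g_k}(Q)=\frac{\int_0^vq_k(v-u)\,\widetilde F(u)\,du}{\int_0^vq_k(v-u)\,F_Q(u)\,du},\qquad\widetilde F(u)=uF_Q(u)-\int_0^uF_Q .$$

Here $\widetilde F(u)\sim\frac{c\nu}{\nu+1}u^{\nu+1}$ as $u\downarrow0$. Also $F_Q(u)\le Cu^\nu$ and $\widetilde F(u)\le Cu^{\nu+1}$ for all $u>0$.

Replace $u$ by $u/k^2$ and apply dominated convergence, using (16) and (19). After the substitution $t=(1-2\theta)\omega\sqrt u/2$, we get

$$\lim_{k\to\infty}k^2\Delta_{g_k}(Q)=\frac\nu{\nu+1}\cdot\frac4{(1-2\theta)^2\omega^2}\cdot\frac{\int_0^\infty\Psi_\theta(t)\,t^{2\nu+3}dt}{\int_0^\infty\Psi_\theta(t)\,t^{2\nu+1}dt},$$

where

$$\Psi_\theta(t)=\psi_1(t)^2\,\psi_h\Big(\frac{\theta t}{1-2\theta}\Big)^2 .$$

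The function $\psi_h$ is bounded on $\mathbb R$ with $\psi_h(0)=1$, and $\psi_1(t)^2t^{2\nu+3}=O(t^{-2})$ at infinity. So as $\theta\downarrow0$, the last ratio of integrals tends to the same ratio with $\psi_1^2$ in place of $\Psi_\theta$.

Apply (12) with $\lambda=1$ to $\psi_1^2$ and to $t^2\psi_1^2$. Both vanish at every node except $j_{\nu,1}$, so that ratio equals $j_{\nu,1}^2$. The limiting value of $k^2\Delta_{g_k}(Q_s)$ therefore tends to

$$\frac{4\kappa(\nu_s)}{\omega_s^2}=\frac{\kappa(\nu_s)v_s}{m_s}\le\delta_s .$$

Letting $\theta$ tend to zero slowly enough with $k$ gives (8). ∎
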